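# Centered Representations under Random Cropping Are Color Histograms

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive encoders are trained on augmented views and then applied to clean images. To connect the two, recent theory assumes that the representation is *centered*: the features of the views of an image average to the feature of the image itself. However, it is not known which encoders have this property. We determine all of them for random resized crop and pointwise color distortion, even when the average may be any invertible linear function of the clean feature. Every bounded continuous solution is a finite sum of color histograms with explicit spatial weights. This gives the complete nonzero point spectrum of random cropping and shows that unit-norm solutions are constant. We then allow a centering error and prove a lower bound on the downstream risk with the exact constant. Finally, we give counterparts for pixel arrays under the semantic label assumption.

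## 1. Introduction

Self-supervised contrastive learning trains an encoder to give similar features to two augmented views of one image. Its main augmentations are random resized crop and color distortion (Chen et al., 2020). Downstream, the encoder is usually applied to images without augmentation.

Theoretical work has followed two main lines. The first bounds the supervised risk by the contrastive risk (Arora et al., 2019; Nozawa & Sato, 2021; Bao et al., 2022; Zhang et al., 2025). The second describes optimal features spectrally, either for an abstract augmentation graph (HaoChen et al., 2021) or for cyclic crops of stationary images (Torralba & Weiss, 2026).

Within the first line, Cui, Wen and Wang (2025) treat clean images and specific augmentations explicitly. Their improved bound and their pixel-level bound rest on the *centered representation* assumption
$$\mathbb E_a f(a(\bar x))=f(\bar x).$$
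They regard it as mild, and they note that earlier work makes it implicitly. For unit-norm features it forces invariance, by strict convexity of the ball. One might expect unnormalized features, a linear correction or a small error to leave plenty of room.

In this paper we ask **which encoders are centered under random cropping**, allowing each of these relaxations. To our knowledge, the question has not been studied before. Our contributions are the following.

- We classify the bounded continuous encoders whose average over views is an invertible linear function of the clean feature. They are finite sums of spatially weighted color histograms. No architecture is assumed. For smooth encoders that may depend on image derivatives, the solutions are pooled differential polynomials.
- For tasks whose class cannot be seen in a small window, we find the exact infimum of the downstream risk at a given centering error.
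- For pixel arrays under the semantic label assumption, centering is needed only on clean data. Cropping then forces a receptive field whose size does not depend on the resolution, and brightness distortion forces a constant encoder.

Section 2 gives the formulations, the main theorems and the key lemmas. Section 3 compares the results with earlier work. Section 4 treats specific augmentations, Section 5 checks the role of each hypothesis, and Section 6 concludes. Related works and proofs are in Appendices A and B.

## 2. Theoretical Framework

### 2.1 Mathematical Formulations

**Notation.** Let $Q=[0,1]^2$ be the frame and $\mathcal U=[0,1]^3$ the set of colors. As in Cui et al. (2025), an image is a function of a continuous position. Let $\mathcal X$ be the set of measurable maps $\xi:Q\to\mathcal U$ with the $L^2$ distance, which is the continuum version of the Frobenius distance.

An *encoder* is a bounded continuous map $f:\mathcal X\to\mathbb R^m$. Every Lipschitz map is an encoder, and so is every continuous network applied to pixel averages. We write $0$ for the black image, $\odot$ for the coordinatewise product, and $\alpha,\gamma\in\mathbb N_0^2$ for multi-indices.

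**Data augmentation.** A random resized crop is a map
$$a(z)=\tau+\theta\odot z,\qquad \tau=(1-\theta)\odot U.$$
The side lengths $\theta=(\theta_1,\theta_2)$ have an arbitrary law on $(0,1)^2$, and $U$ is independent and uniform on $Q$. The window therefore stays inside the frame. Crops are *square* if $\theta_1=\theta_2$, in which case we treat $\theta$ as a scalar.

A color distortion is a random continuous map $T:\mathcal U\to\mathcal U$, independent of $a$, with $T(0)=0$. We allow $T=\mathrm{id}$. The average over views is
$$Pf(\xi):=\mathbb E\,f(T\circ\xi\circ a).$$
By dominated convergence, $Pf$ is again an encoder.

**Definition 2.1 (Linearly Centered Representation).** An encoder is *linearly centered* with matrix $M\in\mathbb R^{m\times m}$ if $Pf=Mf$ on $\mathcal X$. It is *centered* if $M=I$.

Linear centering says that every linear probe, averaged over views, is again a linear probe of the clean feature. The affine condition $Pf=Mf+v$ reduces to it by subtracting $f(0)$.

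**Spatial weights.** Put
$$\lambda_\alpha:=\mathbb E\,\theta^\alpha=\mathbb E\,\theta_1^{\alpha_1}\theta_2^{\alpha_2}.$$
Draw independent crops $a_1,a_2,\dots$ from the crop law tilted by $\theta^\alpha/\lambda_\alpha$. The nested windows $a_1\circ\dots\circ a_n(Q)$ shrink to a random point, whose law we call $\nu_\alpha$. Define
$$w_\alpha:=\frac{(-1)^{|\alpha|}}{\alpha!}\,\partial^\alpha\nu_\alpha .$$
Lemma 2.7 shows that this distribution is an integrable function on $Q$.

**Downstream supervised classification.** There are $C\ge2$ equally likely classes, with image distributions $\rho_c$ and feature means $\mu_c=\mathbb E_{\rho_c}f$. The risk of the mean classifier is
$$\mathcal R^{\rm sup}(f)=\mathbb E_c\,\mathbb E_{\xi\sim\rho_c}\log\Big(1+\sum_{c'\ne c}e^{-f(\xi)^\top(\mu_c-\mu_{c'})}\Big).$$

### 2.2 Classification and Error Bound

**Theorem 2.2 (Classification).** *Let $M$ be invertible. An encoder satisfies $Pf=Mf$ if and only if it is a finite sum*
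$$f(\xi)=\sum_\alpha\int_Q\varphi_\alpha(\xi(z))\,w_\alpha(z)\,dz, \tag{1}$$
*where the $\varphi_\alpha:\mathcal U\to\mathbb R^m$ are continuous and*
$$\lambda_\alpha\,\mathbb E\,\varphi_\alpha(Tu)=M\varphi_\alpha(u)\qquad(u\in\mathcal U). \tag{2}$$

Each term of (1) is a linear function of the color histogram taken with weight $w_\alpha$. No term couples two locations, however close they are. The crop law alone determines the weights.

**Corollary 2.3.**

1. *The centered encoders are exactly the maps $f(\xi)=\int\varphi(\xi(z))\,\nu_0(dz)$ with $\varphi$ continuous and $\mathbb E\varphi(Tu)=\varphi(u)$.*
2. *If $T=\mathrm{id}$, the nonzero eigenvalues of $P$ on complex-valued encoders are exactly the numbers $\lambda_\alpha$. They have no nontrivial Jordan blocks.*
3. *If $Pf=Mf$ with $M$ invertible, then $f(\mathcal X)$ is convex. In particular, if $\|f\|\equiv1$, then $f$ is constant.*

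For the scale law $\theta\sim\mathrm{Unif}(0,\delta]$ of Cui et al. (2025), invertibility can be dropped.

**Theorem 2.4 (Classification, Improved).** *Let $T=\mathrm{id}$. Suppose that crops are square and that $\theta$ has a bounded nondecreasing density on $(0,\delta)$, with no mass elsewhere. Then $P$ is injective on encoders, and Theorem 2.2 holds for every matrix $M$.*

Features built from image derivatives are not continuous in $L^2$, so we classify them separately. A *differential polynomial of weight $\alpha$* is a finite sum $G[\xi](z)$ of terms
$$\psi(\xi(z))\prod_j\partial^{\gamma_j}\xi^{(i_j)}(z),\qquad \gamma_j\neq0,\quad\sum_j\gamma_j=\alpha,$$
where $\psi:\mathbb R^3\to\mathbb R^m$ is smooth and the $i_j$ are channels.

**Theorem 2.5 (Classification of Smooth Representations).** *Let $T=\mathrm{id}$ and let $M$ be invertible. Let $f:C^p(Q;\mathbb R^3)\to\mathbb R^m$ be infinitely Fréchet differentiable, for some finite $p$. Then $Pf=Mf$ on all smooth images if and only if, on these images, $f$ is a finite sum*
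$$f(\xi)=\sum_\alpha\int G_\alpha[\xi]\,d\nu_\alpha,$$
*where $G_\alpha$ is a differential polynomial of weight $\alpha$ and $MG_\alpha=\lambda_\alpha G_\alpha$.*

We next allow an error and impose the condition only on the data and their iterated views. Say that $f$ is *$\varepsilon$-centered* with matrix $M$ if $\|Pf-Mf\|\le\varepsilon$ on some set of images that contains the data and is closed under augmentation.

For $0<r<1$, call a task *$r$-nonlocal* if, for each fixed rectangle with sides at most $r$, the restriction of the image to that rectangle has the same law in all classes. An example is to decide whether two semantic areas, separated horizontally by more than $r$, carry the same uniformly random label.

Let $S_n$ be the longer side of the window after $n$ independent untilted crops, with $S_0=1$. Set
$$\Gamma_\kappa(r):=\sum_{n\ge0}\kappa^{-n-1}\,\mathrm P(S_n>r).$$

**Theorem 2.6 (Sharp Error Bound).** *Let $M$ have smallest singular value $\kappa>0$. If the task is $r$-nonlocal and $f$ is $\varepsilon$-centered with matrix $M$, then*
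$$\mathcal R^{\rm sup}(f)\ \ge\ \log\Big(1+(C-1)\exp\Big(-\frac{C}{C-1}\,\varepsilon^2\,\Gamma_\kappa(r)^2\Big)\Big). \tag{3}$$
*For square crops, $T=\mathrm{id}$ and $M=\kappa I$, the right side is the infimum of the risk over all such tasks and encoders. This holds for every scale law and all $r,\varepsilon,\kappa,C$.*

At $\varepsilon=0$ the bound is $\log C$, the risk of a constant encoder. Any improvement on such a task therefore requires a centering error.

### 2.3 Structure and Error Analysis

Three lemmas carry the proofs. The first describes how cropping acts on functions of position.

**Lemma 2.7 (Weights).** *Each $w_\alpha$ belongs to $L^1(Q)$, and for every bounded Borel $g$,*
$$\mathbb E\int(g\circ a)\,w_\alpha=\lambda_\alpha\int g\,w_\alpha. \tag{4}$$
*There is a basis $(p_\gamma)$ of the polynomials in $z$ such that*
$$\int p_\gamma w_\alpha=\mathbf 1[\alpha=\gamma],\qquad \mathbb E\,p_\gamma\circ a=\lambda_\gamma p_\gamma. \tag{5}$$

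The second is the central step. The probability that $n$ nested crops still meet two separated areas decays faster than every exponential. The factor $M^{-n}$ in $f=M^{-n}P^nf$ cannot compensate for this decay, so the two areas cannot interact.

**Lemma 2.8 (Decomposition over Areas).** *Let $Pf=Mf$ with $M$ invertible, and put $f_0=f-f(0)$. For each $\xi\in\mathcal X$ there is $h_\xi\in L^1(Q;\mathbb R^m)$ such that*
$$f_0(\xi\mathbf 1_E)=\int_Eh_\xi\qquad\text{for all measurable }E\subset Q.$$
*Moreover, $\sup_\xi\|h_\xi\|_1<\infty$. This holds for any law of the window's position inside the frame.*

Testing the densities of constant images against the polynomials $p_\gamma$ gives Theorem 2.2. The third lemma gives the lower bound in Theorem 2.6.

**Lemma 2.9 (Reduction to Small Crops).** *Let $X_n$ be the result of augmenting $\xi$ independently $n$ times, and let $N=\min\{n:S_n\le r\}$. For every encoder $f$ and invertible $M$,*
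$$f(\xi)=\mathbb E\big[M^{-N}f(X_N)\big]-\sum_{n\ge0}M^{-n-1}\,\mathbb E\big[\mathbf 1[S_n>r]\,(Pf-Mf)(X_n)\big].$$

## 3. Discussions on the Classification

We first compare with Cui et al. (2025). Their main error bound does not use centering, and our results do not bear on it. Their pixel-level bound assumes a centered Lipschitz encoder. If centering is required of all images, Corollary 2.3 shows that such an encoder is a color histogram. Under their brightness distortion it is constant (Theorem 4.3). Theorem 2.6 shows that approximate centering also has a cost.

Chen et al. (2020) observed that crops of one image have similar color histograms, which gives contrastive learning a shortcut. Theorem 2.2 is a converse for exact linear consistency: weighted histograms are the only continuous features that have it.

The closest functional equation we know is the counting constraint of Noroozi et al. (2017). It asks that the feature of a downsampled image equal the sum of the features of its four tiles. They discuss histogram shortcuts but do not classify the solutions. With area downsampling, a continuous solution on all pixel arrays gives an encoder with $Pf=f/4$, where the crop is a random quadrant. Our method settles this case too.

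**Proposition 3.1.** *If $a$ is uniform on the four quadrants and $T=\mathrm{id}$, the only encoder with $Pf=f/4$ is $f=0$.*

Finally, $P$ differs from the positive-pair operator of HaoChen et al. (2021), which is self-adjoint and depends on the data distribution. Torralba and Weiss (2026) compute contrastive optima for cyclic crops, which do not rescale the image. Rescaling is what drives our results. They concern the relation between clean and augmented features, and they do not say that InfoNCE minimizers are histograms.

## 4. Impacts of Data Augmentations

### 4.1 Semantic Label Assumption

We now also consider arrays $x\in\mathcal U^{d\times d}$. The view pixel centered at $z$ is computed by applying $T$ to a continuous function of the input pixels whose centers lie within $R$ pixel widths of $a(z)$ in each coordinate. Bilinear resizing has $R=1$. Encoders are continuous functions of the array.

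In the semantic label model of Cui et al. (2025), the frame is partitioned into semantic areas, and pixel values are drawn from laws attached to the labels.

**Assumption 4.1 (Nondegenerate Pixels).** Given the labeled partition, the channel values of all pixels are independent, and each has support $[0,1]$.

The data then have full support in $\mathcal U^{d\times d}$. A continuous identity that holds almost surely on clean data therefore holds on every array.

### 4.2 Impacts of Random Crop

**Theorem 4.2 (Bounded Receptive Field).** *Under Assumption 4.1, suppose that $\max(\theta_1,\theta_2)\le\delta<1$ and that $Pf=Mf$ almost surely on clean data, with $M$ invertible. Then $f$ is a sum of functions, each depending on one square patch of side at most $\lfloor 2R/(1-\delta)\rfloor+1$ pixels.*

For bilinear resizing and $\delta=1/2$, the patches are at most $5\times5$ at every resolution.

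In the continuum, the constants are often explicit. For square crops with $\theta\sim\mathrm{Unif}(0,\delta]$, the eigenvalues in Corollary 2.3 are $\delta^k/(k+1)$, $k\ge0$. For $\theta\equiv1/2$, they are $2^{-k}$, and every $\nu_\alpha$ is the product of two copies of the distribution of Fabius (1966).

For $\theta\sim\mathrm{Unif}(0,1)$, the values $-\log S_n$, $n\ge1$, form a Poisson process of unit rate. Thus $\Gamma_\kappa(r)=\mathbb E\sum_{n=0}^{K}\kappa^{-n-1}$ with $K\sim\mathrm{Poisson}(\log(1/r))$, which gives
$$\Gamma_1(r)=1+\log\frac1r,\qquad \Gamma_\kappa(r)=\frac{\kappa^{-1}r^{1-1/\kappa}-1}{1-\kappa}\quad(\kappa\ne1).$$
For example, take two classes, $r=1/2$, $M=I$ and $\varepsilon=0.1$. Then (3) gives $\mathcal R^{\rm sup}\ge0.66$, while a constant encoder has risk $\log2\approx0.69$.

### 4.3 Impacts of Color Distortion

The brightness distortion of Cui et al. (2025) multiplies the channels by independent $\mathrm{Unif}(0,b]$ gains. When $b>1$, we clip the values at $1$.

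**Theorem 4.3 (Collapse).** *Let $T$ be this brightness distortion.*

1. *Every centered encoder on $\mathcal X$ is constant.*
2. *For arrays under Assumption 4.1, suppose that $e^\top f>0$ everywhere for some vector $e$, and that $Pf(x)$ is parallel to $f(x)$ almost surely on clean data. Then $f/\|f\|$ is constant.*
3. *For arrays under Assumption 4.1, every encoder that is almost surely centered on clean data is constant.*

Part 2 allows a shrinkage factor that depends on the image. It covers, for example, unit-norm features with nonnegative coordinates.

## 5. Verification Examples

We check the role of each hypothesis by exact examples.

**Continuity.** Take $T=\mathrm{id}$. The energy $\int\|\partial_1\xi\|^2d\nu_{(2,0)}$ has eigenvalue $\lambda_{(2,0)}$ by Theorem 2.5. It is unbounded on smooth images in $\mathcal X$, so it is not of the form (1).

**Linearity.** Let $Pf=Mf$ with $M$ invertible, let $\psi$ be continuous, and let $0<t<1$. Put $g=\sum_{n\ge0}t^nP^n(\psi\circ f)$. Then
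$$P(f,g)=\big(Mf,\ (g-\psi(f))/t\big),$$
which is an invertible function of $(f,g)$. As $t\to0$, $g$ tends uniformly to $\psi\circ f$. A quadratic predictor therefore already permits interactions between areas.

**Invertibility.** Follow the crop by the horizontal flip $\sigma$ with probability $1/2$. Then $f(\xi)=g(\xi)-g(\xi\circ\sigma)$ has $Pf=0$ for every encoder $g$, so Theorem 2.4 does not extend to flips. Theorem 2.2 does. Each $\nu_\alpha$ is symmetric under $\sigma$, so (4) and (5) hold with $\lambda_\alpha$ replaced by $0$ for odd $\alpha_1$. The same proof then gives (1) without these terms.

**Domain.** Suppose centering is imposed only at finitely many images that lie outside the closure of all their views. Then any encoder can be modified near those images to satisfy it. Some closure or support condition is therefore necessary.

## 6. Conclusion

We have determined the encoders that are centered under random resized crop, up to an invertible linear map. The continuous ones are weighted color histograms, and the smooth ones are pooled differential polynomials. Approximate centering has a downstream cost on nonlocal tasks, which we computed exactly. Blur, contrast adjustments that use the mean of the whole image, and the classification for nonlinear predictors are not covered here.

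## Appendix A. Related Works

### A.1 Representations and Image Transformations

Lenc and Vedaldi (2015) study features on which each image transformation acts linearly. Linear centering asks this only of the average over transformations. The derivatives in Theorem 2.5 form the local jet of Koenderink and van Doorn (1987). The encoders in Theorem 4.2 are position-dependent versions of the bag-of-local-features models of Brendel and Bethge (2019). Those works choose these structures, whereas here centering forces them.

### A.2 Mathematical Tools

Several ingredients are classical. The laws $\nu_\alpha$ come from backward iteration of random contractions (Diaconis & Freedman, 1999). Corollary 2.3(1) is a Poisson formula in the spirit of Furstenberg (1963). Polynomial eigenfunctions of averaged affine contractions are well known (Bandt & Peña, 2017). For $r$-adic maps, so are dual functionals built from derivatives (Gaspard, 1992). Integral representations of disjointly additive functionals go back at least to Drewnowski and Orlicz (1968). Lemma 2.9 is a form of Dynkin's formula, and Theorem 4.3 uses the usual maximum principle.

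The works on affine contractions concern functions of a point of $Q$. Our operator acts on arbitrary nonlinear functions of a whole image, and Theorem 2.2 reduces its nonzero point spectrum to that simpler problem.

## Appendix B. Proofs

Let $(a_n,T_n)$ be independent augmentations and put $A_n=a_1\circ\dots\circ a_n$. Then
$$X_n=T_n\circ\dots\circ T_1\circ\xi\circ A_n,\qquad P^nf(\xi)=\mathbb Ef(X_n).$$
In particular, $X_n$ depends on $\xi$ only through its restriction to $A_n(Q)$.

Let $\beta_k=\mathbb E\max(\theta_1,\theta_2)^k$. Then $\beta_k\downarrow0$ and $\lambda_\alpha\le\beta_{|\alpha|}$. By independence and Markov's inequality,
$$\mathbb ES_n^k\le\beta_k^n,\qquad \mathrm P(S_n>r)\le r^{-k}\beta_k^n\qquad\text{for all }k,n. \tag{6}$$
Hence $\Gamma_\kappa(r)<\infty$ for all $\kappa,r>0$.

### B.1 Proof of the Weight Lemma

*Proof of Lemma 2.7.* **Integrability.** Work under the tilted law. Let $\theta^{(n)},U^{(n)}$ be the parameters of $a_n$, and put $\Theta^{(n)}=\theta^{(1)}\odot\dots\odot\theta^{(n)}$ and $\Theta^{(0)}=(1,1)$. The limit point is
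$$Z=\sum_{n\ge1}\Theta^{(n-1)}\odot(1-\theta^{(n)})\odot U^{(n)}.$$
Given the scales, its law is an infinite convolution of uniform laws on rectangles, so it has a smooth density on $\mathbb R^2$. This already gives $w_0\in L^1$.

Let $k=|\alpha|\ge1$. Choose $\eta>0$ so that the untilted probability $q=\mathrm P(\max_i\theta_i>1-\eta)$ is less than $\lambda_\alpha$. Let $n_1<\dots<n_k$ be the first $k$ indices with $\max_i\theta^{(n)}_i\le1-\eta$.

For the uniform law on a rectangle with sides $s_1,s_2$, the derivative $\partial_i$ is a measure of total variation $2/s_i$. Place one of the $k$ derivatives on each of the convolution factors $n_1,\dots,n_k$. Each of these factors has $i$-th side at least $\eta\,\Theta_i^{(n_k)}$. Therefore $\partial^\alpha$ of the conditional density has $L^1$ norm at most
$$(2/\eta)^k\,(\Theta^{(n_k)})^{-\alpha}.$$
The blocks of indices ending at $n_1,\dots,n_k$ are independent and identically distributed, and the tilt cancels each factor $\theta^{-\alpha}$. So the tilted expectation of $(\Theta^{(n_k)})^{-\alpha}$ equals
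$$\Big(\sum_{j\ge0}\Big(\frac q{\lambda_\alpha}\Big)^j\,\frac{1-q}{\lambda_\alpha}\Big)^k<\infty.$$
Averaging over the scales shows that $\partial^\alpha\nu_\alpha\in L^1(\mathbb R^2)$. Its support lies in $Q$.

**Eigenvalue relation.** Splitting off the first crop gives
$$\mathbb E\Big[\theta^\alpha\int g\circ a\,d\nu_\alpha\Big]=\lambda_\alpha\int g\,d\nu_\alpha. \tag{7}$$
For smooth $g$ we have
$$\ell_\alpha(g):=\int g\,w_\alpha=\frac1{\alpha!}\int\partial^\alpha g\,d\nu_\alpha,\qquad \partial^\alpha(g\circ a)=\theta^\alpha(\partial^\alpha g)\circ a.$$
Thus (7) gives (4) for smooth $g$. Both sides of (4) are integrals of $g$ against finite signed measures, so (4) holds for all bounded Borel $g$.

**Dual basis.** If $|\gamma|\le|\alpha|$, then $\ell_\alpha(z^\gamma)=\mathbf 1[\alpha=\gamma]$. By triangularity, $\{\ell_\alpha:|\alpha|\le n\}$ is a basis of the dual of the polynomials of degree at most $n$. The functionals with $|\alpha|>n$ vanish on that space. Hence there is a unique polynomial $p_\gamma$ with $\ell_\alpha(p_\gamma)=\mathbf 1[\alpha=\gamma]$ for all $\alpha$, and these polynomials form a basis. By (4), every $\ell_\alpha$ takes the same value on $\mathbb Ep_\gamma\circ a$ and on $\lambda_\gamma p_\gamma$. The two polynomials are therefore equal. ∎

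### B.2 Proof of the Classification

*Proof of Lemma 2.8.* Fix $\xi$. For disjoint sets $E,F$ and an encoder $g$, put
$$\Delta g=g(\xi\mathbf 1_{E\cup F})-g(\xi\mathbf 1_E)-g(\xi\mathbf 1_F)+g(0).$$
First let $E,F$ be compact, and choose $r>0$ below their $\ell_\infty$ distance. Apply the same $n$ augmentations to all four images. If $S_n\le r$, the window $A_n(Q)$ misses $E$ or $F$, and the four terms cancel in pairs. By (6),
$$\|\Delta f\|=\|M^{-n}\Delta P^nf\|\le4\|f\|_\infty\,r^{-k}\big(\|M^{-1}\|\beta_k\big)^n.$$
Choose $k$ with $\|M^{-1}\|\beta_k<1$ and let $n\to\infty$. This gives $\Delta f=0$. Inner regularity and the continuity of $f$ extend the identity to all disjoint measurable $E,F$.

Thus $E\mapsto f_0(\xi\mathbf 1_E)$ is finitely additive. It tends to $0$ as $|E|\to0$, by continuity at the black image. It is therefore an absolutely continuous vector measure, and we let $h_\xi$ be its density. Each coordinate has total variation at most $2\|f_0\|_\infty$. The law of the window's position was not used. ∎

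*Proof of Theorem 2.2.* On $\mathcal X$, convergence in $L^2$ is the same as convergence in measure. Since $w_\alpha\in L^1$, formula (1) defines an encoder. Equations (2) and (4), with the independence of $T$ and $a$, give $Pf=Mf$.

Conversely, let $Pf=Mf$. The black image is fixed by every augmentation, so $Mf(0)=f(0)$ and $Pf_0=Mf_0$. Let $h_u$ be the density from Lemma 2.8 for the constant image of color $u$. The view of $u\mathbf 1_E$ is $(Tu)(\mathbf 1_E\circ a)$. Hence
$$\mathbb E\int(g\circ a)\,h_{Tu}=M\int g\,h_u \tag{8}$$
for indicator functions $g$. For such $g$, the map $u\mapsto\int g\,h_u$ is also continuous. Both facts extend to bounded Borel $g$ by linearity and uniform approximation, because $\sup_u\|h_u\|_1<\infty$.

Define the continuous functions $\varphi_\alpha(u)=\int p_\alpha h_u$. Take $g=p_\alpha$ in (8) and average over $a$ using (5). This gives (2), and so
$$\|\varphi_\alpha\|_\infty\le\|M^{-1}\|\,\beta_{|\alpha|}\,\|\varphi_\alpha\|_\infty.$$
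Only finitely many $\varphi_\alpha$ are therefore nonzero. By (5), the integrable function $h_u-\sum_\alpha\varphi_\alpha(u)w_\alpha$ integrates to zero against every polynomial. By the Weierstrass theorem, it vanishes almost everywhere.

For a simple image $\xi=\sum_ju_j\mathbf 1_{E_j}$ with disjoint $E_j$, additivity now gives
$$f_0(\xi)=\sum_j\int_{E_j}h_{u_j}=\sum_\alpha\int\varphi_\alpha(\xi)\,w_\alpha.$$
Simple images are dense and both sides are continuous, so this holds on $\mathcal X$. Finally, add $f(0)$ to $\varphi_0$. This gives (1) because $\int w_0=1$, and it preserves (2) because $Mf(0)=f(0)$. ∎

*Proof of Corollary 2.3.* (1) If $M=I$, equation (2) gives $\|\varphi_\alpha\|_\infty\le\lambda_\alpha\|\varphi_\alpha\|_\infty$. Since $\lambda_\alpha<1$ for $\alpha\ne0$, only $\varphi_0$ remains.

(2) Each $\lambda_\alpha$ occurs, because $w_\alpha\ne0$. When $T=\mathrm{id}$, equation (2) says that $\varphi_\alpha$ takes values in $\ker(M-\lambda_\alpha I)$. If $M$ is multiplication by a nonzero complex number on $\mathbb C=\mathbb R^2$, a nonzero solution therefore exists only when that number is some $\lambda_\alpha$. If $M=\left(\begin{smallmatrix}\lambda&1\\0&\lambda\end{smallmatrix}\right)$ with $\lambda\neq0$, the second coordinate of every solution vanishes.

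(3) For images $\xi,\xi'$, Lemma 2.8 gives
$$f(\xi\mathbf 1_E+\xi'\mathbf 1_{E^c})=f(\xi')+\int_E(h_\xi-h_{\xi'}).$$
Lyapunov's theorem (1940) states that a finite nonatomic $\mathbb R^m$-valued measure has convex range. So $f(\mathcal X)$ contains the segment from $f(\xi')$ to $f(\xi)$. A nonempty convex subset of a sphere is a single point. ∎

*Proof of Proposition 3.1.* At the black image, $f(0)=f(0)/4$, so $f(0)=0$. Lemma 2.8 and (8) apply with $M=I/4$. Let $e_k(z)=e^{2\pi ik\cdot z}$ for $k\in\mathbb Z^2$. Then $\mathbb Ee_k\circ a$ equals $e_{k/2}$ if $k\in2\mathbb Z^2$, and it is $0$ otherwise. By (8), $\int e_kh_u$ equals $4\int e_{k/2}h_u$ in the first case and $0$ in the second. All Fourier coefficients of $h_u$ therefore vanish, including the one at $k=0$. So $f$ vanishes on simple images, and by continuity everywhere. ∎

### B.3 Proof of the Improved Classification

*Proof of Theorem 2.4.* Let $f$ be a scalar encoder with $Pf=0$. Then $f(0)=0$. Fix $\xi$, extend it by black to $\mathbb R^2$, and define
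$$F(t,s)=f\big(z\mapsto\xi(t+sz)\big),\qquad t\in\mathbb R^2,\ s>0.$$
This function is bounded and continuous, and it vanishes unless $t\in[-s,1]^2$. It satisfies
$$\mathbb EF(t+s\tau,s\theta)=0. \tag{9}$$
The moments $m_\gamma(s)=\int t^\gamma F(t,s)\,dt$ are continuous, and they are bounded for bounded $s$. We show by induction on $|\gamma|$ that they vanish.

Integrate (9) against $t^\gamma$ and translate $t$. This gives $\mathbb E\int(t-s\tau)^\gamma F(t,s\theta)\,dt=0$. The lower moments vanish by induction, so
$$\mathbb E\,m_\gamma(s\theta)=0\qquad(s>0).$$
The density of $\theta$ equals $\zeta([0,x))$ for almost every $x\in(0,\delta)$, where $\zeta$ is a finite nonzero measure on $[0,\delta)$. With $H(s)=\int_0^sm_\gamma$, Fubini's theorem turns the last equation into
$$\int\big(H(s\delta)-H(sy)\big)\,\zeta(dy)=0.$$
Thus $H(s)=\mathbb EH(sY)$ for all $s\ge0$, for some random variable $Y\in[0,1)$. Iterating with independent copies gives $H(s)=\mathbb EH(sY_1\cdots Y_n)\to H(0)=0$. Hence $m_\gamma=0$.

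The continuous, compactly supported function $F(\cdot,1)$ has all moments zero, so it vanishes. In particular $f(\xi)=F(0,1)=0$, and $P$ is injective.

Now let $Pf=Mf$, and let $V$ be the linear span of $f(\mathcal X)$. Since $Pf$ takes values in $V$, we have $MV\subset V$. If a linear functional $\ell$ on $V$ vanishes on $MV$, then $P(\ell\circ f)=0$. Injectivity gives $\ell\circ f=0$, so $\ell=0$. Thus $M$ is invertible on $V$, and Theorem 2.2 applies there. The converse direction of that theorem did not use invertibility. ∎

### B.4 Proof of the Smooth Classification

*Proof of Theorem 2.5.* For $G$ of weight $\alpha$, put $J_G(\xi)=\int G[\xi]\,d\nu_\alpha$. Since $G[\xi\circ a]=\theta^\alpha\,G[\xi]\circ a$, equation (7) gives $PJ_G=\lambda_\alpha J_G$. This proves sufficiency.

For necessity, fix a smooth image $\xi$ and write $\xi_{t,s}(z)=\xi(t+s\odot z)$. The function $F(t,s)=f(\xi_{t,s})$ is smooth on the compact convex set $\{t,s\in[0,1]^2:t+s\le(1,1)\}$. We have
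$$\partial_s^\gamma\xi_{t,s}(z)\big|_{s=0}=z^\gamma\,\partial^\gamma\xi(t),$$
and $\xi_{t,0}$ is the constant image of color $\xi(t)$. By the chain rule, the Taylor coefficient of $s^\alpha$ in $F$ at $s=0$ is a differential polynomial of weight $\alpha$, evaluated at $t$. This polynomial depends only on $f$.

For $G$ of weight $\alpha$,
$$J_G(\xi_{t,s})=s^\alpha\int G[\xi](t+s\odot z)\,\nu_\alpha(dz).$$
Its coefficient of $s^\alpha$ is $G[\xi](t)$. Its coefficient of $s^{\alpha+\gamma}$ is a constant times $\partial^\gamma G[\xi](t)$, which has weight $\alpha+\gamma$. We can therefore choose $G_\alpha$ recursively in $|\alpha|$, independently of $\xi$, to match the Taylor coefficients of $F$. Write $J_\alpha=J_{G_\alpha}$. For every $k$, Taylor's theorem gives
$$\Big\|f(\xi_{t,s})-\sum_{|\alpha|<k}J_\alpha(\xi_{t,s})\Big\|\le C_{\xi,k}\max(s_1,s_2)^k.$$
Evaluate this at the window $A_n$ and use (6). Absorbing the terms with $\lambda_\alpha\le\beta_k$ into the error, we obtain
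$$M^nf(\xi)=P^nf(\xi)=\sum_{\lambda_\alpha>\beta_k}\lambda_\alpha^nJ_\alpha(\xi)+O(\beta_k^n).$$

Choose $k$ so that every eigenvalue of $M$ has modulus greater than $\beta_k$. The difference between $M^nf(\xi)$ and the finite sum is then a finite combination of sequences $n^j\omega^n$ with $|\omega|>\beta_k$. Such a combination is $O(\beta_k^n)$ only if it vanishes for all $n\ge0$.

Let $J^{(\lambda)}$ be the sum of the $J_\alpha$ with $\lambda_\alpha=\lambda$. We have shown that $M^nf=\sum_{\lambda>\beta_k}\lambda^nJ^{(\lambda)}$ for all $n\ge0$. Taking $n=0$ gives the representation of $f$. Comparing $n$ with $n+1$ gives $\sum_\lambda\lambda^n(M-\lambda I)J^{(\lambda)}=0$ for all $n$, so $MJ^{(\lambda)}=\lambda J^{(\lambda)}$. Finally, replace each $G_\alpha$ by its orthogonal projection onto $\ker(M-\lambda_\alpha I)$. This leaves each $J^{(\lambda)}$ unchanged. ∎

### B.5 Proof of the Sharp Error Bound

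*Proof of Lemma 2.9.* Put $Y_n=M^{-n}f(X_n)$. Given the first $n$ augmentations, the mean of $Y_{n+1}-Y_n$ is $M^{-n-1}(Pf-Mf)(X_n)$. Also $\{N>n\}=\{S_n>r\}$. Take expectations in
$$Y_N-Y_0=\sum_{n\ge0}\mathbf 1[N>n]\,(Y_{n+1}-Y_n).$$
The series is absolutely integrable by (6) and the boundedness of $f$. ∎

*Proof of Theorem 2.6.* **Lower bound.** Condition on all the augmentations. Then $X_N$ is a fixed function of the restriction of $\xi$ to a rectangle with sides at most $r$. So $\mathbb E_{\xi\sim\rho_c}\mathbb E[M^{-N}f(X_N)]$ does not depend on $c$. By Lemma 2.9, every $\mu_c$ lies within $\varepsilon\Gamma_\kappa(r)$ of this common vector. With $\bar\mu=\mathbb E_c\mu_c$, it follows that
$$W:=\mathbb E_c\|\mu_c-\bar\mu\|^2\le\varepsilon^2\Gamma_\kappa(r)^2.$$

The function $\Phi(t)=\log(1+(C-1)e^{-Ct/(C-1)})$ is convex and decreasing. The average of $\mu_c-\mu_{c'}$ over $c'\ne c$ is $\frac C{C-1}(\mu_c-\bar\mu)$. Apply Jensen's inequality, first to the exponential and then to $\Phi$:
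$$\mathcal R^{\rm sup}(f)\ge\mathbb E\,\Phi\big(f(\xi)^\top(\mu_c-\bar\mu)\big)\ge\Phi(W)\ge\Phi\big(\varepsilon^2\Gamma_\kappa(r)^2\big).$$

**An extremal task.** Fix $r_2\in(r,1)$. Choose an integer $L\ge2$ so that $\omega=r/(L-1)$ satisfies $r_1:=L\omega<r_2$. Identify the classes with $\mathbb Z_C=\{0,\dots,C-1\}$. In class $c$, draw $y_0,\dots,y_{L-1}$ independently and uniformly from $\mathbb Z_C$, and continue the sequence by $y_{j+L}=y_j+c \pmod C$. Define
$$\xi(z)=\big(y_{\lfloor z_1/\omega\rfloor}/C,\ z_1,\ 0\big).$$
An interval of length $r$ meets at most $L$ consecutive stripes. In every class, any $L$ consecutive $y_j$ are independent and uniform. So the task is $r$-nonlocal.

For $x\in\mathcal X$, let $s(x)$ be $\sqrt{12}$ times the standard deviation of its second channel over $Q$. This is a continuous function. If $x$ is a square crop of one of the images above, then $s(x)$ is its side. If $s(x)>r_1$, the crop also determines its class: a horizontal shift by $r_1/s(x)$ changes its first channel by $c/C$ modulo $1$.

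**An extremal encoder.** Choose a continuous $\chi:[0,1]\to[0,1]$ that is $0$ on $[0,r_1]$ and $1$ on $[r_2,1]$. Put
$$\psi(s)=\sum_{n\ge0}\kappa^{-n-1}\,\mathbb E\chi(sS_n).$$
The series converges uniformly by (6). Hence $\psi$ is continuous, vanishes on $[0,r_1]$, and satisfies
$$\kappa\psi(s)-\mathbb E\psi(s\theta)=\chi(s),\qquad\psi(1)\ge\Gamma_\kappa(r_2).$$

Let $v_0,\dots,v_{C-1}$ be unit vectors with pairwise inner products $-1/(C-1)$. On each square crop $x$ of a class-$c$ image, including the full image, set
$$f(x)=\varepsilon\,\psi(s(x))\,v_c.$$
This is well defined, because $x$ determines $c$ whenever $\psi(s(x))\ne0$.

The crops with side at least $r_1$ are the continuous image of a compact set of parameters, and $f$ is continuous in those parameters. So $f$ is continuous on this compact set of crops. Put $f=0$ on the closed set $\{x\in\mathcal X:s(x)\le r_1\}$, which agrees with the definition above. Extend $f$ to an encoder on $\mathcal X$ by Tietze's theorem.

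The set of all these crops contains the data and is closed under augmentation. On it, $\|Pf-\kappa f\|=\varepsilon\chi(s(x))\le\varepsilon$. Every class-$c$ image has feature $\varepsilon\psi(1)v_c$, so
$$\mathcal R^{\rm sup}(f)=\Phi\big(\varepsilon^2\psi(1)^2\big)\le\Phi\big(\varepsilon^2\Gamma_\kappa(r_2)^2\big).$$
As $r_2\downarrow r$, monotone convergence gives $\Gamma_\kappa(r_2)\uparrow\Gamma_\kappa(r)$. ∎

### B.6 Proofs for Specific Augmentations

*Proof of Theorem 4.2.* By full support and continuity, $Pf=Mf$ on all arrays. Consider a set of view pixels whose centers have $\ell_\infty$ diameter $D$, measured in pixel widths. It depends on a set of input pixels of diameter at most $\delta D+2R$. Thus $X_n$ depends on original pixels of diameter at most
$$\delta^n(d-1)+\frac{2R}{1-\delta}.$$
These diameters are integers, so for some fixed large $n$ they are at most $\lfloor2R/(1-\delta)\rfloor$. Hence $X_n$ depends only on a patch $B_n$ of the stated size, whose location is determined by the crops. Then
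$$f(x)=\sum_BM^{-n}\,\mathbb E\big[f(X_n)\,\mathbf 1[B_n=B]\big]$$
is the required decomposition. ∎

*Proof of Theorem 4.3.* (1) By Corollary 2.3, $f(\xi)=\int\varphi(\xi)\,d\nu_0$ with $\mathbb E\varphi(Tu)=\varphi(u)$. If a coordinate of $\varphi$ attains its maximum at $u$, it also attains it at almost every $Tu$. The color $Tu$ lies in each neighborhood of black with positive probability. By continuity, the maximum is the value at black. The same holds for the minimum, so $\varphi$ is constant.

(2) By full support and continuity,
$$Pf=\frac{e^\top Pf}{e^\top f}\,f$$
on every array. Fix a vector $v$, and let $t$ be the maximum of $v^\top f/e^\top f$, attained at $x$. Then $g=(v-te)^\top f$ satisfies $g\le0$ and $g(x)=0$, so $Pg(x)=0$. Thus $g$ vanishes at almost every view of $x$. As in part 1, it vanishes at the black array. The ratio therefore attains its maximum at black. Replacing $v$ by $-v$ gives the same for its minimum. So $f/e^\top f$ is constant, and hence so is $f/\|f\|$.

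(3) Apply part 2 to the encoder $(f,1)$, with $e$ the last coordinate vector. ∎
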